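# AN EXACT BANG-BANG PRINCIPLE FOR BILINEAR ELLIPTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many states of the equation $-\Delta y+(a_0+\chi_\omega u)y=f$ in dimension $n\ge2$. They share one control $\alpha\le u\le\beta$, and their loads vanish in the control region $\omega$. We prove that every control that is continuous almost everywhere can be replaced by a bang-bang control without changing any of the states outside $\omega$. The proof uses the second derivative of the control-to-state map to reach the directions missed by the first. It also shows that finitely many pairs of Cauchy data never determine a bounded real potential, even among its small smooth perturbations. For merely measurable controls the principle is false, but if $\omega$ is connected it remains true for any finite number of linear observations made outside $\omega$. For controls acting as a Robin coefficient, even this weaker form fails.

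**AMS subject classifications.** 49J30, 49K20, 35J10, 35R30

**Key words.** bilinear control, bang-bang principle, second-order analysis, exact relaxation, nonscattering media

## 1. Introduction.

The subject of this article is the control problem

$$(\mathrm P)\qquad \min_{\alpha\le u\le\beta}J(u)=F(y_u),\tag{1.1}$$

where $0<\alpha<\beta<\infty$ and the components of $y_u=(y_1,\dots,y_m)$ solve

$$\begin{cases}-\Delta y_i+a_0y_i+\chi_\omega u\,y_i=f_i&\text{in }\Omega,\\ \partial_\nu y_i=g_i&\text{on }\Gamma.\end{cases}\tag{1.2}$$

The control acts in an open set $\omega\subset\Omega\subset\mathbb R^n$, $n\ge2$. The loads $f_i$ vanish in $\omega$, and $F$ depends only on the states outside $\omega$. Examples are tracking functionals on $\Omega\setminus\omega$ or on $\Gamma$, with or without state constraints there.

Casas and Wachsmuth [5] studied second-order conditions for bilinear problems without control cost, with one state and with the control in a Robin coefficient or in a potential. Their motivation is that the solutions of such problems are often bang-bang, that is, they take only the values $\alpha$ and $\beta$. Their main difficulty is the term $\int vz_v\bar\varphi$ that the bilinear coupling contributes to the second derivative. Here $v$ is a variation of the control, $z_v$ the linearized state and $\bar\varphi$ the adjoint state.

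We ask whether the values between $\alpha$ and $\beta$ are needed at all, and we use this very term to give the answer. If an admissible control $\bar u$ is continuous almost everywhere, then there is a bang-bang control whose $m$ states are *equal* to those of $\bar u$ outside $\omega$ (Theorem 3.1). No optimality, nondegeneracy or sign condition is assumed, and $m$ is any finite number. Thus infinitely many nonlinear equations are satisfied exactly by a two-valued function.

For linear ordinary differential equations, the corresponding statement is LaSalle's bang-bang principle [14]. It fails in general for bilinear systems [19]. For elliptic equations, rounding gives bang-bang controls whose states approximate a given one [15]. Weak approximation also shows that the cost cannot grow with the distance in the control at a minimizer that is not bang-bang [6, Theorem 2.1]. These arguments do not give equality. For one state and a monotone cost, oscillating second variations were used in [16] to prove that optimal controls are bang-bang; see [10] for recent developments. Those results concern optimizers, whereas ours concerns the set of attainable states.

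The closest exact constructions that we know come from the theories of composites and of scattering. Hashin and Shtrikman [12] filled a domain with coated balls that do not disturb a uniform field, and we borrow their packing of balls. Radial coatings that leave finitely many spherical harmonics undisturbed were studied in [2]. Nonscattering obstacles for a single wave are discussed in [18]. In [4], perturbations are constructed that are invisible in finitely many *observation* directions, under a condition on those directions. Our local result, Theorem 3.2, applies to any bounded real potential and any finite family of solutions, and it preserves the whole exterior field. We are not aware of an earlier result of this kind.

If $m=1$ and the state has no zeros, invisible perturbations are easy to find: one modifies the state and reads the control off the equation. For several states this is impossible, and linearization does not help either. A variation $v$ changes an observation with adjoint states $\varphi_i$ by $-\int v\sum_iy_i\varphi_i$ to first order, and the sum may vanish identically. For the harmonic states $1,x_1,x_2$ in the plane,

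$$\operatorname{Re}\big((x_1+ix_2)h\big)-x_1\operatorname{Re}h+x_2\operatorname{Im}h=0$$

holds for every holomorphic $h$, so the cokernel has infinite dimension. We show that on such degenerate directions the bilinear second-order term takes both signs. An error of size $\varepsilon$ can then be reduced by many small inclusions of amplitude roughly $\sqrt\varepsilon$, and we repeat this on a sequence of spherical shells. The cancellation of errors by quadratic terms goes back to Nash [17]. It was used to overcome linear obstructions to gluing in [7].

The proof requires the equation to be linear in $\omega$, with the Laplacian as its principal part. It produces switching sets with infinitely fine structure.

The article is divided as follows. Section 2 contains the assumptions and some local properties of solutions. In section 3 the principle is stated and reduced to one correction step. Section 4 treats a model problem, and the correction is constructed in section 5. Section 6 covers all measurable controls when $\omega$ is connected and there are finitely many observations. Section 7 gives counterexamples for measurable controls and for Robin controls.

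## 2. Assumptions and Preliminary Results.

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$, and $\omega\subset\Omega$ is open and nonempty. We assume

$$0\le a_0\in L^\infty(\Omega),\qquad g_i\in L^2(\Gamma),\qquad f_i\in L^2(\Omega),\qquad f_i=0\ \text{ in }\omega .$$

Functions in $H^1_0$ are extended by zero. The functional $F:H^1(\Omega)^m\to\mathbb R\cup\{+\infty\}$ is only required to satisfy $F(y+w)=F(y)$ for all $w\in H_0^1(\omega)^m$. We write $B(p,t)$ for open balls and $B_t=B(0,t)$. The standard fundamental solution of $-\Delta$ is denoted by $\Phi$.

The admissible set $\mathbb K=\{u\in L^\infty(\omega):\alpha\le u\le\beta\text{ a.e.}\}$ is compact and metrizable in the weak* topology. For $u\in\mathbb K$, let $\omega_u$ be the open set of points of $\omega$ that have a neighborhood in which $\alpha+\eta\le u\le\beta-\eta$ a.e., for some $\eta>0$. We call $u$ *regular* if $u\in\{\alpha,\beta\}$ a.e. in $\omega\setminus\omega_u$. Every control that is continuous at almost every point is regular. So is every measurable control that stays away from both bounds.

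Let $G_u:H^1(\Omega)^*\to H^1(\Omega)$ be the solution operator of (1.2). It is symmetric, and it is bounded uniformly for $u\in\mathbb K$.

**Lemma 2.1.** *If $u_k\to u$ weakly\* in $\mathbb K$ and $h_k\rightharpoonup h$ in $H^1(\Omega)^*$, then $G_{u_k}h_k\to G_uh$ weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$.*

*Proof.* The sequence is bounded in $H^1(\Omega)$. Along a subsequence converging weakly in $H^1$ and strongly in $L^2$, we can pass to the limit in the weak formulation. Uniqueness identifies the limit. ∎

Next we fix a rounding procedure. Let $A$ be a bounded measurable set and let $\theta:A\to[0,1]$ be measurable. For each cube $Q$ of a grid of size $1/k$, choose $c_Q$ with $|Q\cap A\cap\{x_1<c_Q\}|=\int_{Q\cap A}\theta$. Let $\mathcal R_k\theta$ be the characteristic function of the union of these sets.

**Lemma 2.2.** *The map $\mathcal R_k$ is continuous in $L^1(A)$. Moreover, $\sup_\theta|\int_A(\mathcal R_k\theta-\theta)h|\to0$ as $k\to\infty$, for every $h\in L^1(A)$.*

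*Proof.* The sets chosen in one cube are nested, so $\mathcal R_k$ does not increase $L^1$ distances. The second claim holds for uniformly continuous $h$, and hence for all $h$ by density. ∎

A function $v_-+\theta(v_+-v_-)$ lying between two bounds $v_\pm$ is *rounded* by replacing $\theta$ with $\mathcal R_k\theta$.

In the local arguments, $q$ is a bounded real function and $L=-\Delta+q$. A *solution* is a real function $y\in H^1_{\rm loc}$ with $Ly=0$. Constants may depend on $n$ and on a bound for $\|q\|_\infty$. Solutions are of class $C^1$, and for $t\le1$ they satisfy

$$|y(p)|+t|\nabla y(p)|\le Ct^{-n}\|y\|_{L^1(B(p,t))}.\tag{2.1}$$

A nonzero solution in a connected open set vanishes only on a null set [8, 11]. We also need the following quantitative form of unique continuation.

**Lemma 2.3.** *Let $Y$ be a finite-dimensional space of solutions in a connected open set $U$, with norm $|\cdot|_Y$, and let $U'\subset U$ be compact. There exist $c,t_0>0$ and an integer $d\ge1$ such that*

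$$\sup_{B(p,t)}|y|\ge c\,t^d|y|_Y\qquad\forall y\in Y,\ p\in U',\ 0<t\le t_0.\tag{2.2}$$

*Proof.* Fix a small $t_0$. We use the known bound on the order of vanishing [11, 13]. If a solution satisfies $\sup_{B(p,t_0)}|y|\le M\sup_{B(p,t_0/2)}|y|$, then

$$\sup_{B(p,t)}|y|\ge c(t/t_0)^d\sup_{B(p,t_0)}|y|\qquad\text{for }t\le t_0,$$

where $c$ and $d$ depend only on $n$, $M$ and $\|q\|_\infty$. The two suprema in the hypothesis are positive continuous functions of $(p,y)$ on the compact set $U'\times\{|y|_Y=1\}$. Hence the constants can be chosen uniformly. ∎

Given an integer $K\ge1$, fix a basis $P_1,\dots,P_I$ of the harmonic polynomials of degree at most $K$, with $P_j$ homogeneous of degree $k_j$. The next lemma is an expansion of the type introduced by Bers [3].

**Lemma 2.4.** *If $s$ is small enough, depending on $K$, there are solutions $h_1,\dots,h_I$ in $B(p,s)$ with*

$$|h_j(x)-P_j(x-p)|\le C_Ks^2|x-p|^{k_j}.\tag{2.3}$$

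*For every bounded solution $\psi$ in $B(p,s)$, there is a linear combination $\Pi\psi$ of the $h_j$ with*

$$|\psi(x)-\Pi\psi(x)|\le C_K\big(|x-p|/s\big)^K\|\psi\|_\infty\qquad\text{in }B(p,s).\tag{2.4}$$

*Proof.* After scaling, the ball is $B_1$ and $|q|\le Cs^2$. Let $X_a$ be the space with norm $\operatorname{ess\,sup}_{B_1}|x|^{-a}|h(x)|$. Let $\Phi_k(x,x')$ be $\Phi(x-x')$ minus its Taylor polynomial of degree $k$ in $x$ at $x=0$. This kernel is homogeneous of degree $2-n$, also when $n=2$.

For $|x|=1$, the function $|\Phi_k(x,x')||x'|^{k-3/2}$ is $O(|x'|^{-n-1/2})$ at infinity. At zero it is $O(|x'|^{-n+1/2})$, up to a logarithm. It is therefore integrable, and

$$\mathcal N_kh=\int_{B_1}\Phi_k(\cdot,x')h(x')\,dx'$$

defines a bounded operator $X_{k-3/2}\to X_{k+1/2}$. The subtracted polynomial is harmonic, so $-\Delta\mathcal N_kh=h$.

For small $s$, we solve $h_j=P_j-\mathcal N_{k_j}(qh_j)$ in $X_{k_j}$ by contraction. The norm of $h_j-P_j$ in $X_{k_j+1/2}$ is at most $Cs^2$, which gives (2.3).

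Now let $\|\psi\|_\infty=1$ and $\psi_0=\psi$. Suppose that $\psi_k$ is a solution with $|\psi_k|\le C|x|^{\max(k-1/2,0)}$. Then $\psi_k+\mathcal N_k(q\psi_k)$ is harmonic and obeys a bound of the same form. Hence it equals $\sum_{k_j=k}c_jP_j+O(|x|^{k+1})$ in $B_1$, with $|c_j|\le C$. Consequently $\psi_{k+1}=\psi_k-\sum_{k_j=k}c_jh_j$ is a solution with $|\psi_{k+1}|\le C|x|^{k+1/2}$. We take $\Pi\psi=\psi-\psi_{K+1}$. ∎

## 3. The bang-bang principle.

The main result is the following.

**Theorem 3.1.** *Under the assumptions of section 2, for every regular $\bar u\in\mathbb K$ there exists $u\in\mathbb K$ such that*

$$u(x)\in\{\alpha,\beta\}\ \text{ for a.a. }x\in\omega\qquad\text{and}\qquad y_u-y_{\bar u}\in H^1_0(\omega)^m .$$

*In particular, the states of $u$ and $\bar u$ coincide in $\Omega\setminus\omega$ and on $\Gamma$, and $J(u)=J(\bar u)$.*

It follows from a local statement. Let $U\subset\mathbb R^n$, $n\ge2$, be bounded, open and nonempty. Let $q\in L^\infty(U)$ be real, and let $y_1,\dots,y_m\in L^2(U)$ be solutions. We call $v\in L^\infty(U)$ *invisible* if there are $w_i\in H_0^1(U)$ such that, after extension by zero,

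$$-\Delta w_i+(q+v)w_i=-vy_i\quad\text{in }\mathbb R^n,\qquad i=1,\dots,m.\tag{3.1}$$

Thus $y_i+w_i$ solves the equation with potential $q+v$ and has the same Cauchy data as $y_i$.

**Theorem 3.2.** *In this setting the following statements hold.*

1. *Let $v_\pm\in L^\infty(U)$, and suppose that $v_+$ and $-v_-$ have a positive lower bound on each compact subset of $U$. Then there is an invisible $v$ with $v(x)\in\{v_-(x),v_+(x)\}$ a.e. in $U$.*
2. *For every $j\in\mathbb N$ and $\varepsilon>0$, there is an invisible $v\in C_c^\infty(U)$ with $0<\|v\|_{C^j}\le\varepsilon$.*

*Proof of Theorem 3.1.* If $\omega_{\bar u}$ is empty, then $\bar u$ is already bang-bang. Otherwise we apply the first statement of Theorem 3.2 to the components of $y_{\bar u}$, with

$$U=\omega_{\bar u},\qquad q=a_0+\bar u,\qquad v_-=\alpha-\bar u,\qquad v_+=\beta-\bar u .$$

Then $u=\bar u+v$ is bang-bang. By (3.1), $y_{\bar u}+w$ satisfies the weak form of (1.2) with the control $u$, so it is $y_u$. ∎

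We will prove Theorem 3.2 first in a small ball. After translation and scaling, the situation is as follows: $|q|\le1/4$ in $B_3$, and $y_1,\dots,y_m$ are solutions in $B_3$. By passing to a basis of their span, we may assume that they are linearly independent. If they all vanish, every $v$ is invisible.

For $|v|\le1/4$, let $\mathcal G_v$ be the inverse of $L+v$ in $B_2$ with zero Dirichlet data. The inverse Dirichlet Laplacian has norm $2/n\le1$ on $L^\infty(B_2)$. Hence $\mathcal G_v$ exists, is symmetric, and has norm at most $2$ on this space. We put

$$w_i(v)=-\mathcal G_v(vy_i),\qquad e(v,\lambda)=\sum_{i=1}^m\|w_i(v)\|_{L^1(B_2\setminus B_{1-2\lambda})},$$

$$A_\lambda=\{1-2\lambda<|x|<1-\lambda\}.$$

By the argument of Lemma 2.1, $w_i(v)\in L^2(B_2)$ and $e(v,\lambda)$ depend continuously on $v$ in the weak* topology. The following correction step is proved in section 5.

**Proposition 3.3.** *There is an integer $H_*$ such that, for every integer $H\ge H_*$, some $\bar\lambda(H)\in(0,1/8)$ has the following property. Suppose that $0<\lambda\le\bar\lambda(H)$, that $|v|\le1/4$, that $v=0$ outside $B_{1-2\lambda}$, and that $e(v,\lambda)\le\lambda^H$. Then there exists $v'\in C_c^\infty(A_\lambda)$ with*

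$$\|v'\|_{C^j}\le\lambda\ \ \text{ for }0\le j\le H/20,\qquad e(v+v',\lambda/2)<(\lambda/2)^{H+1}.\tag{3.2}$$

*Proof of Theorem 3.2.* Consider a ball $B(x_0,r_0)$ such that $\bar B(x_0,3r_0)\subset U$ and such that $r_0^2|q|$ and $r_0^2|v_\pm|$ are at most $1/4$. Rescale it to $B_1$. Then $v_-\le-\eta$ and $v_+\ge\eta$ in $B_1$ for some $\eta>0$. Fix $H=H_*$ and $0<\lambda_0\le\min(\bar\lambda(H),\eta)$, and put $\lambda_k=2^{-k}\lambda_0$.

We construct functions $v_k$ that take the values $v_\pm$ in $B_{1-2\lambda_k}$, vanish outside this ball, and satisfy $e(v_k,\lambda_k)\le\lambda_k^H$. Since $e(0,\lambda_0)=0$, a sufficiently fine rounding of the zero function on $B_{1-2\lambda_0}$ gives $v_0$. Given $v_k$, Proposition 3.3 yields $v'$, and $v_-\le v'\le v_+$ in $A_{\lambda_k}$. The last inequality in (3.2) is strict, so it persists when $v'$ is replaced by a sufficiently fine rounding on $A_{\lambda_k}$. Adding this rounding to $v_k$ defines $v_{k+1}$.

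The sequence converges almost everywhere to a function $v$ that takes the values $v_\pm$ in $B_1$ and vanishes outside. Since $w_i(v_k)\to w_i(v)$ in $L^2$, we have $w_i(v)=0$ in $B_2\setminus B_1$. Therefore $w_i(v)\in H^1_0(B_1)$, and (3.1) holds.

By Vitali's theorem, $U$ is the union of a null set and countably many disjoint balls $B$ of the kind just considered. Testing (3.1) with the function $w_i^B$ constructed in $B$ gives $\|w_i^B\|_{H^1}\le C\|y_i\|_{L^2(B)}$, with $C$ independent of $B$. The balls are disjoint, so $\sum_Bw_i^B$ converges in $H_0^1(U)$. Its sum satisfies (3.1) with $v=\sum_Bv^B$. This proves the first statement.

For the second statement we use one ball and omit the rounding. Take $H_0\ge\max(H_*,20j)$ and $\lambda_0\le\bar\lambda(H_0)$. Choose $0\ne v_0\in C_c^\infty(B_{1/2})$ so small that $\|v_0\|_{C^j}\le\lambda_0$ and $e(v_0,\lambda_0)\le\lambda_0^{H_0}$. At step $k$, apply Proposition 3.3 with the exponent $H_k$ and set $v_{k+1}=v_k+v'$. Put $H_{k+1}=H_k+1$ if $\lambda_{k+1}\le\bar\lambda(H_k+1)$, and $H_{k+1}=H_k$ otherwise.

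By (3.2), the hypotheses of the proposition hold at every step. Moreover $H_k\to\infty$, so $(v_k)$ converges with all its derivatives. The limit is invisible and supported in $\bar B_1$. It equals $v_0$ in $B_{1/2}$, and its $C^j$ norm is at most $3\lambda_0$. Since $\lambda_0$ can be arbitrarily small, the proof is complete. ∎

**Corollary 3.4.** *If* (P) *has a regular global solution, then it has a bang-bang global solution. If $\bar u\in\mathbb K$ and $\omega_{\bar u}\neq\emptyset$, then every $L^\infty$ neighborhood of $\bar u$ contains another admissible control with the same cost. In particular, a regular strict local solution is bang-bang.*

*Proof.* The first claim follows from Theorem 3.1. For the second, apply the second statement of Theorem 3.2 in a ball on which $\bar u$ stays away from both bounds. ∎

Hence no sufficient condition that implies strict local optimality can hold at a control with $\omega_{\bar u}\ne\emptyset$. Since Theorem 3.2 is local and imposes no sign on $q$, it also applies to waves.

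**Corollary 3.5.** *Consider the scattering of finitely many incident waves for $\Delta y+\kappa^2\varrho y=0$ in $\mathbb R^n$, $n\geq2$, at one wave number $\kappa>0$. Let $\varrho$ be bounded, positive and equal to $1$ outside a bounded set. Suppose that, on a bounded open set $U$, the function $\varrho$ is continuous and $\varrho_-<\varrho<\varrho_+$ for two positive constants $\varrho_\pm$. Then $\varrho$ can be replaced in $U$ by a function with values in $\{\varrho_-,\varrho_+\}$ without changing any of the total fields outside $U$.*

*Proof.* Apply Theorem 3.2 to the real and imaginary parts of the total fields, with $q=-\kappa^2\varrho$ and $v_\pm=\kappa^2(\varrho-\varrho_\mp)$. The modified fields satisfy the same radiation condition. ∎

For $\varrho\equiv1$ this gives a body of any prescribed shape, made of two materials with $\varrho_-<1<\varrho_+$, that scatters none of the given waves in any direction.

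## 4. Second-order analysis of a model problem.

Fix $K$, and let $\mathbb S$ be the Euclidean space of symmetric $I\times I$ matrices. For $\mu,\zeta\in X:=C_c^\infty(B_1)$, define elements of $\mathbb S$ by

$$\mathcal L(\mu)_{jl}=\int\mu P_jP_l\,dx,\qquad \mathcal Q(\zeta)_{jl}=\iint(\zeta P_j)(x)\,\Phi(x-x')\,(\zeta P_l)(x')\,dx\,dx'.$$

They describe the first- and second-order effects of a small potential on harmonic polynomials. The orthogonal complement of the range of $\mathcal L$ is

$$\mathbb S_0=\Big\{R\in\mathbb S:\ \sum_{j,l}R_{jl}P_jP_l\equiv0\Big\}.$$

**Lemma 4.1.** *If $0\ne R\in\mathbb S_0$, then every subspace of $X$ of finite codimension contains some $\zeta$ with $R\cdot\mathcal Q(\zeta)<0$.*

*Proof.* It suffices to find subspaces of arbitrarily large dimension on which $R\cdot\mathcal Q$ is negative definite.

The polynomial $\mathcal K(x,x')=\sum R_{jl}P_j(x)P_l(x')$ is nonzero, symmetric, harmonic in each variable, and zero for $x=x'$. Expand it in powers of $x-x'$, with coefficients depending on $x'$. Let $k\ge1$ be the lowest degree that occurs, and choose $x_0\in B_1$ at which some coefficient of this degree is nonzero. Then, locally uniformly,

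$$\varepsilon^{-k}\mathcal K(x_0+\varepsilon x,x_0+\varepsilon x')\to P(x-x')\qquad\text{as }\varepsilon\to0,$$

where $P\ne0$ is harmonic and homogeneous of degree $k$. By symmetry, $k$ is even.

For such a polynomial, Hobson's identity reads $P(\partial_\xi)[h(|\xi|^2)]=2^kh^{(k)}(|\xi|^2)P(\xi)$. Hence the Fourier transform of $P\Phi$ on $\mathbb R^n\setminus\{0\}$ is

$$P(i\partial_\xi)|\xi|^{-2}=(-2i)^kk!\,P(\xi)\,|\xi|^{-2k-2}.$$

This function is real, even and not identically zero, and it has mean zero on the unit sphere. So it is negative on a symmetric open cone.

Let $\phi\ne0$ have a real, even, smooth Fourier transform with compact support in this cone, and let $\zeta=\Delta\phi$. Then

$$\mathcal Q_P(\zeta):=\iint\zeta(x)(P\Phi)(x-x')\zeta(x')\,dx\,dx'<0 .$$

The form $\mathcal Q_P$ is continuous on the Schwartz space. By approximating a basis, we find subspaces of $\Delta C_c^\infty(\mathbb R^n)$ of any finite dimension on which it is negative definite.

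For $\zeta$ in such a subspace, put $\zeta_\varepsilon(x)=\zeta((x-x_0)/\varepsilon)$. We have $\Phi(\varepsilon x)=\varepsilon^{2-n}\Phi(x)$, up to an additive constant when $n=2$. The constant does not contribute, because $\zeta$ is orthogonal to harmonic functions. Thus

$$\varepsilon^{-n-2-k}R\cdot\mathcal Q(\zeta_\varepsilon)\to\mathcal Q_P(\zeta),$$

uniformly on the unit sphere of the subspace. For small $\varepsilon$ the functions $\zeta_\varepsilon$ belong to $X$, and the claim follows. ∎

We call $\zeta,\zeta'\in X$ *orthogonal* if the symmetric bilinear map associated with $\mathcal Q$ vanishes at $(\zeta,\zeta')$. For fixed $\zeta$, this imposes finitely many linear conditions on $\zeta'$. The next lemma is a variant of the index criterion for openness in geometric control theory [1, Chapter 20]. We prove the form that we need.

**Lemma 4.2.** *Let $\ell\in\mathbb N$ and let $\mathbb T$ be a subspace of $\mathbb S_0$. There is a finite family of pairwise orthogonal functions $\zeta_{a,b}\in X$, with $0\le b\le\ell$, such that every $0\ne R\in\mathbb T$ satisfies*

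$$\exists a:\quad R\cdot\mathcal Q(\zeta_{a,b})<0\quad\text{for all }b=0,\dots,\ell.\tag{4.1}$$

*Proof.* We use induction on $\dim\mathbb T$. If $\mathbb T=\{0\}$, the empty family will do. Otherwise let $\pi$ be the orthogonal projection onto $\mathbb T$, and put

$$\mathcal C=\bigcap_{X'}\overline{\pi\mathcal Q(X')},$$

where $X'$ runs over the subspaces of $X$ of finite codimension. This is a closed cone. It is convex, since two of its elements can be approximated by the values at two orthogonal functions in any given $X'$, and these values add.

We claim that $\mathcal C$ contains a line. If not, some $0\ne R\in\mathbb T$ satisfies $R\cdot Z>0$ for all $Z\in\mathcal C\setminus\{0\}$. By Lemma 4.1, the compact sets

$$\overline{\pi\mathcal Q(X')}\cap\{Z:\ |Z|=1,\ R\cdot Z\le0\}$$

have the finite intersection property. A common point contradicts the choice of $R$.

Choose a unit vector $Z$ with $\pm Z\in\mathcal C$, and take the family given by the induction hypothesis for $\mathbb T\cap Z^\perp$. The unit vectors $R\in\mathbb T$ for which (4.1) fails form a compact set disjoint from $Z^\perp$. Hence $|R\cdot Z|\ge\eta>0$ on this set. We now add two groups of $\ell+1$ functions, choosing each function orthogonal to all earlier ones. We require $|\pi\mathcal Q(\zeta)-Z|<\eta$ in the first group and $|\pi\mathcal Q(\zeta)+Z|<\eta$ in the second. One of these groups gives (4.1) for each remaining $R$. ∎

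**Theorem 4.3.** *Given $K$ and $\ell$, there are a finite-dimensional space $W\subset X$ and a constant $C$ with the following property. For any $\ell$ linear functionals on $W$, there is a continuous map $S\mapsto(\mu_S,\zeta_S)\in W\times W$ on the closed unit ball of $\mathbb S$ such that all these functionals vanish at $\zeta_S$ and*

$$\mathcal L(\mu_S)-\mathcal Q(\zeta_S)=S,\qquad\|\mu_S\|_\infty+\|\zeta_S\|_\infty^2\le C.$$

*Proof.* Take the family of Lemma 4.2 for $\mathbb T=\mathbb S_0$, and let $\pi$ be the projection onto $\mathbb S_0$. By compactness, there is $c_0>0$ such that (4.1) holds with $\le-c_0$ in place of $<0$ for all unit vectors $R\in\mathbb S_0$.

For each $a$, choose $\zeta_a=\sum_bc_{a,b}\zeta_{a,b}$ in the kernel of the given functionals, with $\sum_bc_{a,b}^2=1$. Then $\mathcal Q(\zeta_a)=\sum_bc_{a,b}^2\mathcal Q(\zeta_{a,b})$. By separation, the convex hull of the points $-\pi\mathcal Q(\zeta_a)$ contains the ball of radius $c_0$ in $\mathbb S_0$.

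A triangulation of this polytope provides continuous barycentric coordinates $t_a\ge0$. We put

$$\zeta_S=c_0^{-1/2}\sum_a t_a(c_0\pi S)^{1/2}\,\zeta_a ,$$

or $\zeta_S=0$ if $\mathbb S_0=\{0\}$. By orthogonality, $-\pi\mathcal Q(\zeta_S)=\pi S$. Thus $S+\mathcal Q(\zeta_S)$ lies in the range of $\mathcal L$, and we obtain $\mu_S$ from a fixed linear right inverse of $\mathcal L$. The space $W$ is spanned by the $\zeta_{a,b}$ and the range of this right inverse. Neither $W$ nor the bound depends on the functionals. ∎

## 5. Construction of the correction.

For small $\lambda>0$ we use the three lengths

$$s=\lambda^2,\qquad t=\lambda^4,\qquad r=\lambda^5 .$$

Solutions will be expanded on balls of radius $s$. The inclusions will have radius $r$, and their centers will be at least $t$ apart.

We begin with one inclusion, centered at $p$. On $L^\infty(B(p,t/2))$, let $\mathcal N$ be the integral operator with kernel $r^{2-n}\Phi((x-x')/r)$. Its norm is at most $Ct^2|\log\lambda|$. Hence $T_p=(\mathrm{Id}+\mathcal Nq)^{-1}\mathcal N$ is well defined and symmetric, has norm at most $1$, and satisfies $LT_ph=h$.

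Given $\mu,\zeta\in L^\infty(B_1)$, extended by zero, we define

$$v^{(1)}(x)=r^{-n}\mu\Big(\frac{x-p}r\Big),\qquad v^{(2)}(x)=r^{-1-n/2}\zeta\Big(\frac{x-p}r\Big)\tag{5.1}$$

and the symmetric bilinear form

$$b_p(\phi,\psi)=\int v^{(1)}\phi\psi-\int v^{(2)}\phi\;T_p(v^{(2)}\psi).$$

We write $\hat\phi(x)=\phi(p+rx)$ for $x\in B_1$. The next two lemmas hold for small $\lambda$. The threshold for $\lambda$ and the constants depend only on $n$, $K$, $D$ and the bound for $q$.

**Lemma 5.1.** *For all bounded $\phi$ and $\psi$,*

$$\Big|b_p(\phi,\psi)-\int\mu\hat\phi\hat\psi+\iint(\zeta\hat\phi)(x)\Phi(x-x')(\zeta\hat\psi)(x')\Big|\le C\lambda\|\zeta\|_\infty^2\|\hat\phi\|_\infty\|\hat\psi\|_\infty.\tag{5.2}$$

*Moreover, for every integer $D\ge1$ there are $\ell=\ell(n,D)$ homogeneous linear conditions on $\zeta$ that imply*

$$\Big|\int v^{(2)}\phi\psi\Big|\le C\lambda^D\|v^{(2)}\|_{L^1}\|\phi\|_\infty\|\psi\|_\infty\tag{5.3}$$

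*for all bounded solutions $\phi,\psi$ in $B(p,t/2)$.*

*Proof.* If $T_p$ is replaced by $\mathcal N$, the left side of (5.2) vanishes by a change of variables. For $h$ supported in $B(p,r)$, we have $\|\mathcal Nh\|_\infty\le Cr^2|\log\lambda|\,\|h\|_\infty$. Therefore

$$\|T_ph-\mathcal Nh\|_\infty\le Cr^2t^2|\log\lambda|^2\|h\|_\infty\le \lambda r^2\|h\|_\infty,$$

which proves (5.2).

For (5.3), apply Lemma 2.4 in $B(p,t/2)$ with $D$ in place of $K$. Require that the integral of $v^{(2)}$ against each product of two of the resulting solutions vanish. Then $\int v^{(2)}\,\Pi\phi\,\Pi\psi=0$. Since $r/t=\lambda$, (2.4) gives the estimate. ∎

One inclusion can imitate any symmetric bilinear form located near $p$.

**Lemma 5.2.** *Let $K,D\ge1$, and let $\tau$ be a bounded symmetric bilinear form on $C(\bar B(p,3t))$. Put $\Theta=\lambda^{-2K-5n-10}\|\tau\|$. There are $v^{(1)},v^{(2)}\in C_c^\infty(B(p,r))$ such that* (5.3) *holds,*

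$$\|v^{(1)}\|_{C^j}\le C_j\Theta r^{-j},\qquad\|v^{(2)}\|_{C^j}\le C_j\Theta^{1/2}r^{-j}\qquad\forall j\ge0,\tag{5.4}$$

*and, for all bounded solutions $\phi,\psi$ in $B(p,s)$,*

$$|b_p(\phi,\psi)-\tau(\phi,\psi)|\le C\lambda^K\|\tau\|\,\|\phi\|_\infty\|\psi\|_\infty.\tag{5.5}$$

*Proof.* Take $h_j$ and $\Pi$ from Lemma 2.4 in $B(p,s)$. Apply Theorem 4.3 with the conditions of Lemma 5.1, and form $b_p$ from $(\mu_S,\zeta_S)$. By (2.3), $r^{-k_j}\hat h_j=P_j+O(s^2)$. Hence (5.2) shows that the continuous map

$$S\mapsto\big(r^{-k_j-k_l}b_p(h_j,h_l)\big)_{j,l}\in\mathbb S$$

differs from the identity by at most $C\lambda\le1/2$ on the unit ball. By Brouwer's theorem, its range contains the ball of radius $1/2$.

Replacing $(\mu,\zeta)$ by $(c\mu,\sqrt c\,\zeta)$ multiplies $b_p$ by $c\geq0$. Thus every $S^*\in\mathbb S$ is attained with $\|\mu\|_\infty+\|\zeta\|_\infty^2\le C|S^*|$. We choose $S^*_{jl}=r^{-k_j-k_l}\tau(h_j,h_l)$. Since $|h_j|\le Ct^{k_j}$ on $B(p,3t)$, we have

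$$|S^*|\le C\lambda^{-2K}\|\tau\| .$$

The functions $\mu$ and $\zeta$ lie in the fixed finite-dimensional space $W$, so (5.1) gives (5.4).

By construction, $b_p(\Pi\phi,\Pi\psi)=\tau(\Pi\phi,\Pi\psi)$. By (5.2), the norm of $b_p$ on $C(\bar B(p,r))$ is at most $C\lambda^{-2K}\|\tau\|$. By (2.4), $|\psi-\Pi\psi|$ is at most $C\lambda^{3K}\|\psi\|_\infty$ on $B(p,r)$ and at most $C\lambda^{2K}\|\psi\|_\infty$ on $B(p,3t)$. The same holds for $\phi$, and (5.5) follows. ∎

The exponents in (5.4) and (5.5) do not depend on $D$. This will allow us to choose $D$ last.

We return to the setting of Proposition 3.3. Let $d$ be given by Lemma 2.3 for the span of $y_1,\dots,y_m$ and $U'=\bar B_1$. From now on, constants may also depend on the $y_i$.

**Lemma 5.3.** *Let $\Sigma\subset\bar B_1$ be compact and connected, and let $\Lambda\subset\Sigma$ be a maximal set of points with mutual distances at least $t$. Let $E_1,\dots,E_m$ be supported in $\Sigma$, with $|E_i|\le\sigma$ and $\int E_iy_j=\int E_jy_i$ for all $i,j$. Then, for small $t$, there are symmetric bilinear forms $\tau_p$ on $C(\bar B(p,3t))$, $p\in\Lambda$, such that*

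$$\|\tau_p\|\le C\sigma t^{-2d},\qquad\sum_{p\in\Lambda}\tau_p(y_i,\psi)=\int E_i\psi\quad\forall\psi\in C(B_2).\tag{5.6}$$

*Proof.* By (2.2) and the Hahn–Banach theorem, there are functionals $\gamma_j^p$ on $C(\bar B(p,t))$ with $\gamma_j^p(y_i)=\delta_{ij}$ and norms at most $Ct^{-d}$. Partition $\Sigma$ into measurable sets $\Sigma_p\subset B(p,t)$, and define the antisymmetric matrices

$$M^p_{ij}=\frac12\int_{\Sigma_p}(E_iy_j-E_jy_i).$$

They satisfy $\sum_pM^p=0$ and $\sum_p|M^p|\le C\sigma$.

Join $p,p'\in\Lambda$ when $|p-p'|<2t$. This graph has bounded degree, and it is connected because $\Sigma$ is. Choose a spanning tree. Removing an edge $\{p,p'\}$ splits the tree in two, and we let $M^{pp'}$ be the sum of the above matrices over the part containing $p$. Then

$$M^{pp'}=-M^{p'p},\qquad|M^{pp'}|\le C\sigma,\qquad\sum_{p'}M^{pp'}=M^p,$$

where $p'$ runs over the neighbors of $p$ in the tree. For each edge, let $\gamma_l^{pp'}=\gamma_l^{p'p}$ be the functionals belonging to one of its endpoints. On $C(\bar B(p,3t))$, put

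$$E_i^p(\psi)=\int_{\Sigma_p}E_i\psi-\sum_{p'}\sum_lM^{pp'}_{il}\gamma_l^{pp'}(\psi).$$

Then $\|E_i^p\|\le C\sigma t^{-d}$ and $\sum_pE_i^p(\psi)=\int E_i\psi$. Moreover, the matrix $E_i^p(y_j)=\int_{\Sigma_p}E_iy_j-M_{ij}^p$ is symmetric and bounded by $C\sigma$. Therefore

$$\tau_p=\sum_j\big(\gamma_j^p\otimes E_j^p+E_j^p\otimes\gamma_j^p\big)-\sum_{j,l}E_j^p(y_l)\,\gamma_j^p\otimes\gamma_l^p$$

is symmetric, has the required norm, and satisfies $\tau_p(y_i,\cdot)=E_i^p$. ∎

*Proof of Proposition 3.3.* We fix the exponents

$$K=8d+5n+4,\qquad N=8d+2K+6n+12,\qquad H_*=3N+4,$$

and for $H\ge H_*$ we take $D=H+2$. The constants below may depend on $H$, but not on $\lambda$ or $v$. We write $w_i=w_i(v)$.

*Step 1: localization of the error.* Let $\Sigma=\{1-\frac74\lambda\le|x|\le1-\frac54\lambda\}$. This set is connected because $n\ge2$. Take a smooth radial function $\chi$ that is $0$ on the inner side of $\Sigma$ and $1$ on its outer side, with $|\nabla^k\chi|\le C\lambda^{-k}$ for $k\le2$.

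Since $Lw_i=0$ for $|x|>1-2\lambda$, the function $E_i=L(\chi w_i)$ is supported in $\Sigma$. By (2.1),

$$|w_i|+\lambda|\nabla w_i|\le C\lambda^{H-n}\quad\text{within distance }\lambda/8\text{ of }\Sigma.\tag{5.7}$$

Thus $|E_i|\le C\lambda^{H-n-2}$. The function $(1-\chi)w_i$ has compact support in $B_2$, and $Ly_j=0$. Hence

$$\int E_iy_j=\int y_jLw_i=-\int vy_iy_j+\int vy_j\,\mathcal G_v(vy_i),$$

which is symmetric in $i$ and $j$.

*Step 2: the inclusions.* Lemma 5.3 gives at most $C\lambda^{-4n}$ forms $\tau_p$, with $\|\tau_p\|\le C\lambda^{H-n-2-8d}$. For each of them take $v_p^{(1)}$ and $v_p^{(2)}$ from Lemma 5.2. For small $\lambda$, the balls $B(p,s)$ lie in $A_\lambda$, and the balls $B(p,t/2)$ are disjoint. Put

$$v^{(1)}=\sum_pv_p^{(1)},\qquad v^{(2)}=\sum_pv_p^{(2)},\qquad v'=v^{(1)}+v^{(2)},\qquad \varepsilon=\lambda^{(H-N)/2}.$$

The choice of $H_*$ gives $\varepsilon^3\le\lambda^{H+2}$. By (5.4) and (5.7),

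$$|v^{(2)}|\le C\varepsilon,\qquad|v^{(1)}|\le C\varepsilon^2,\qquad|w_i|\le C\varepsilon^2\ \text{ on }\operatorname{supp}v'.\tag{5.8}$$

For $j\le H/20$ and small $\lambda$, (5.4) also gives

$$\|v'\|_{C^j}\le C\lambda^{H/3-5j}\le C\lambda^{H/12}\le\lambda .$$

*Step 3: the new error.* Let $|h|\le1$ with $h=0$ in $B_{1-\lambda}$, and put $\psi=\mathcal G_vh$. Then $|\psi|\le2$ and $L\psi=0$ in $A_\lambda$. Since $\chi h=h$ and $\chi v=0$,

$$\int hw_i=\int\psi\,(L+v)(\chi w_i)=\int E_i\psi .$$

The resolvent identity gives

$$w_i(v+v')=w_i-\mathcal G_{v+v'}\big(v'(y_i+w_i)\big),\qquad\mathcal G_{v+v'}h=\psi-\mathcal G_v(v^{(2)}\psi)+O(\varepsilon^2),$$

with the remainder measured in $L^\infty$. Using symmetry and (5.8), we obtain

$$\int h\,w_i(v+v')=\int E_i\psi-\int v^{(2)}y_i\psi-\int v^{(1)}y_i\psi+\int v^{(2)}y_i\,\mathcal G_v(v^{(2)}\psi)+O(\varepsilon^3).$$

By (5.3), the second integral on the right is $O(\lambda^D)$. In the ball $B(p,t/2)$, the difference $\mathcal G_v(v^{(2)}\psi)-T_p(v_p^{(2)}\psi)$ is a solution bounded by $C$. Hence (5.3) also allows us to replace the last integral by $\sum_p\int v_p^{(2)}y_i\,T_p(v_p^{(2)}\psi)$, with an error $O(\lambda^D)$. Together with (5.6), this yields

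$$\int h\,w_i(v+v')=\sum_{p\in\Lambda}\big(\tau_p(y_i,\psi)-b_p(y_i,\psi)\big)+O(\lambda^{H+2}).$$

By (5.5), the absolute value of the sum is at most

$$C\lambda^{-4n}\lambda^K\lambda^{H-n-2-8d}=C\lambda^{H+2}.$$

Taking the supremum over $h$, we find $e(v+v',\lambda/2)\le C\lambda^{H+2}$. This is less than $(\lambda/2)^{H+1}$ for small $\lambda$. ∎

## 6. The case of finitely many observations.

If only finitely many numbers have to be preserved, one inclusion is enough and the control need not be regular.

**Theorem 6.1.** *Let $\omega$ be connected, and let $o_1,\dots,o_k\in H^1(\Omega)^*$ vanish on $H_0^1(\omega)$. For every $\bar u\in\mathbb K$ there is a bang-bang control $u\in\mathbb K$ such that $o_j(y_{u,i})=o_j(y_{\bar u,i})$ for all $i$ and $j$.*

*Proof.* Put $q=a_0+\bar u$ and $\varphi_j=G_{\bar u}o_j$. The restrictions to $\omega$ of the $y_{\bar u,i}$ and the $\varphi_j$ are solutions. Let $Y$ be their span. For $u=\bar u+v\in\mathbb K$, define the symmetric form

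$$\mathcal T_u(\phi,\psi)=\int_\omega v\phi\psi-\int_\omega v\phi\,G_u(v\psi),\qquad\phi,\psi\in Y.$$

The resolvent identity gives $o_j(y_{u,i}-y_{\bar u,i})=-\mathcal T_u(y_{\bar u,i},\varphi_j)$. It therefore suffices to find a bang-bang control with $\mathcal T_u=0$. We may assume that $Y\ne\{0\}$ and that $\bar u$ is not bang-bang. Then $A=\{\alpha+\eta\le\bar u\le\beta-\eta\}$ has a density point $p\in\omega$ for some $\eta>0$. We use the notation of section 5 at this point.

Take $d$ from Lemma 2.3, and put $K=2d$ and $D=5d+11$. By (2.2) and (2.4), every $y\in Y$ satisfies

$$|y-\Pi y|\le C\lambda^{3K-5d}\|\hat y\|_\infty\le C\lambda\|\hat y\|_\infty\qquad\text{in }B(p,r).$$

By (2.3), $\hat y$ is then within $C\lambda\|\hat y\|_\infty$ of a harmonic polynomial of degree at most $K$. In particular, the $L^2(B_1)$ and $L^\infty(B_1)$ norms of $\hat y$ are equivalent, uniformly for small $\lambda$.

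Choose a basis $(\phi_a)$ of $Y$ for which the $\hat\phi_a$ are orthonormal in $L^2(B_1)$, and identify forms on $Y$ with matrices. Then $\hat\phi_a=\sum_jV_{ja}P_j+O(\lambda)$, where $V$ and a suitable left inverse $V^+$ are bounded uniformly in $\lambda$. For a symmetric matrix $M$, put $S=(V^+)^TMV^+$, so that $V^TSV=M$. There is $c_1>0$, independent of $\lambda$, such that $|M|\le c_1$ implies $|S|\le1$.

Define $v^{(1)}$ and $v^{(2)}$ by (5.1) from $\hat\chi_A\mu_S$ and $\hat\chi_A\zeta_S$. In Theorem 4.3 we impose the conditions of Lemma 5.1 on $\hat\chi_A\zeta_S$, together with $\int v^{(2)}\phi_a\phi_b=0$ for all $a,b$. The number of conditions is independent of $\lambda$. For fixed $\lambda$ and small $\varepsilon$, the control

$$u_M=\bar u+\varepsilon^2v^{(1)}+\varepsilon v^{(2)}$$

is admissible and depends continuously on $M$. As $\varepsilon\to0$, uniformly for $|M|\le c_1$,

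$$\varepsilon^{-2}\mathcal T_{u_M}(\phi_a,\phi_b)\to\int v^{(1)}\phi_a\phi_b-\int v^{(2)}\phi_a\,G_{\bar u}(v^{(2)}\phi_b).$$

In $B(p,t/2)$ we have $|\phi_a|\le Cr^{-d}$ by (2.2), and $(G_{\bar u}-T_p)(v^{(2)}\phi_b)$ is a solution bounded by $C\|v^{(2)}\|_\infty$. By (5.3), the limit therefore differs from $b_p(\phi_a,\phi_b)$ by at most $C\lambda^Dr^{-d-2}=C\lambda$. Since $p$ is a density point of $A$, (5.2) gives $b_p(\phi_a,\phi_b)=M_{ab}+o(1)$ as $\lambda\to0$, uniformly in $M$. Choosing first $\lambda$ and then $\varepsilon$, we achieve

$$|\varepsilon^{-2}\mathcal T_{u_M}-M|\le c_1/2\qquad\text{for }|M|\le c_1.$$

By Lemma 2.1, $u\mapsto\mathcal T_u$ is weakly* continuous on the compact set $\mathbb K$, and hence uniformly continuous. Round all the controls $u_M$ on one sufficiently fine grid. By Lemma 2.2, the resulting bang-bang controls $\tilde u_M$ depend continuously on $M$ in $L^1$, and $|\varepsilon^{-2}\mathcal T_{\tilde u_M}-M|\le c_1$. By Brouwer's theorem, $M\mapsto M-\varepsilon^{-2}\mathcal T_{\tilde u_M}$ has a fixed point. At this point $\mathcal T_{\tilde u_M}=0$. ∎

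**Corollary 6.2.** *Let $\omega$ be connected, and let $F$ be a lower semicontinuous function of finitely many observations $o_j(y_i)$ as in Theorem 6.1. Then* (P) *has a bang-bang global solution.*

*Proof.* A global solution exists by Lemma 2.1 and compactness. Apply Theorem 6.1 to it. ∎

## 7. Counterexamples for measurable controls and for boundary controls.

We first show that the regularity assumption cannot be removed from Theorem 3.1, even for one positive state. The proof combines approximation with a fixed point argument, as in [9].

**Theorem 7.1.** *Let $\Omega=(-1,2)^n$, $\omega=(0,1)^n$, $m=1$, $a_0=0$, $f_1=\chi_{\Omega\setminus\omega}$ and $g_1=0$. There is a control $\bar u\in\mathbb K$, not of bang-bang type, such that no other admissible control has the same state in $\Omega\setminus\omega$.*

*Proof.* By the maximum principle, $0<c\le y_u\le C$ in $\omega$ for all $u\in\mathbb K$.

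We call $Z=T^n$ a *thin cube* if $T\subset(0,1)$ is compact and nowhere dense. Then $\Omega\setminus Z$ is connected and dense in $\Omega$. Unique continuation and the continuity of $G_uh$ give

$$h\in L^\infty(Z),\quad G_uh=0\text{ in }\Omega\setminus\omega\quad\Longrightarrow\quad h=0.\tag{7.1}$$

Fix a thin cube $Z_0$ of positive measure. Let $\mathbb K_0$ be the set of admissible controls equal to $(\alpha+\beta)/2$ on $Z_0$. Let $\mathcal X\subset\mathbb K_0$ consist of those that are bang-bang on $\omega\setminus Z_0$. This set is complete in the $L^1$ metric. For $u\in\mathcal X$, put

$$\delta(u)=\sup\big\{\|\tilde u-u\|_{L^1(\omega\setminus Z_0)}:\ \tilde u\in\mathbb K,\ y_{\tilde u}=y_u\text{ in }\Omega\setminus\omega\big\}.$$

For fixed $u\in\mathcal X$, the norm in this formula is an affine, weakly* continuous function of $\tilde u\in\mathbb K$. Together with Lemma 2.1 and the compactness of $\mathbb K$, this shows that $\delta$ is upper semicontinuous on $\mathcal X$.

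We claim that the open sets $\{\delta<\varepsilon\}$ are dense. Let $u_0\in\mathcal X$, and let $\eta>0$ be small. Choose a thin cube $Z\supset Z_0$ with $|\omega\setminus Z|<\eta$, and put $\psi_0=(2u_0-\alpha-\beta)/(\beta-\alpha)$. By (7.1) and the Hahn–Banach theorem, for every $u\in\mathbb K_0$ there is $\phi\in L^\infty(\Omega\setminus\omega)$ with

$$\|G_u\phi-\psi_0\|_{L^1(Z)}<\eta.\tag{7.2}$$

This inequality is convex in $\phi$, and it persists in a weak* neighborhood of $u$. A finite partition of unity on $\mathbb K_0$ therefore gives a continuous choice $\phi(u)$. Put $\psi_u=G_u\phi(u)$.

The map that assigns to $u$ the set of maximizers of $u'\mapsto\int_\omega\psi_uu'$ over $\mathbb K_0$ has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem, it has a fixed point $u$. For small $\eta$, $\psi_u$ is a nonzero solution in $\omega$, so its zero set there is null. Thus $u\in\mathcal X$. Outside $Z_0$, we have $u=\beta$ where $\psi_u>0$ and $u=\alpha$ where $\psi_u<0$. By (7.2), $\|u-u_0\|_{L^1}\le C\eta$.

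Suppose that $y_{\tilde u}=y_u$ in $\Omega\setminus\omega$. Testing the identity

$$y_{\tilde u}-y_u=-G_u\big((\tilde u-u)y_{\tilde u}\big)\tag{7.3}$$

with $\phi(u)$ gives $\int_\omega\psi_u(\tilde u-u)y_{\tilde u}=0$. Since $\psi_0=0$ on $Z_0$, it follows that

$$\int_{\omega\setminus Z_0}|\psi_u|\,|\tilde u-u|\,y_{\tilde u}=\int_{Z_0}\psi_u(\tilde u-u)y_{\tilde u}\le C\eta .$$

Since $|\psi_0|=1$ outside $Z_0$, (7.2) now yields $\delta(u)\le C\eta$. This proves the claim.

By Baire's theorem, some $\bar u\in\mathcal X$ has $\delta(\bar u)=0$. Any admissible control with the same state in $\Omega\setminus\omega$ agrees with $\bar u$ outside $Z_0$. By (7.3) and (7.1), it also agrees with $\bar u$ on $Z_0$. ∎

Finally, we consider a control in the Robin coefficient, which is the main setting of [5]. On the unit disk $\Omega\subset\mathbb R^2$, let

$$-\Delta y_i=f_i\ \text{ in }\Omega,\qquad\partial_\nu y_i+uy_i=0\ \text{ on }\Gamma,\qquad\alpha\le u\le\beta.\tag{7.4}$$

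Here even the analogue of Theorem 6.1 is false.

**Theorem 7.2.** *There are $f_0,f_1,f_2\in C_c^\infty(B_{1/2})$ with the following property. If an admissible control in* (7.4) *gives the same three numbers $\int f_iy_i$ as a constant control $c\in(\alpha,\beta)$, then it is equal to $c$.*

*Proof.* Put $(g_0,g_1,g_2)=(1,\cos\theta,\sin\theta)$. Let $0\neq\phi\in C_c^\infty(B_{1/2})$ be radial and nonnegative. Choose the $f_i$ as multiples of $\phi$, $x_1\phi$ and $x_2\phi$ such that $\int f_i\psi=\int_\Gamma g_i\psi$ for all harmonic $\psi\in H^1(\Omega)$.

Then $y_i$ is the sum of a function in $H_0^1(\Omega)$ that does not depend on $u$ and a harmonic function $z_i$ with $\partial_\nu z_i+uz_i=g_i$. Hence the observations determine

$$m_0=\frac1{2\pi}\int_\Gamma z_0,\qquad m_1=\frac1{2\pi}\int_\Gamma(z_1\cos\theta+z_2\sin\theta).$$

For a complex function $w$ on $\Gamma$ with Fourier coefficients $c_k(w)$, put

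$$\mathcal E(w)=\sum_{k\in\mathbb Z}|k|\,|c_k(w)|^2+\frac1{2\pi}\int_\Gamma u|w|^2 .$$

Then $\mathcal E(z_0)=m_0>0$. Moreover, $m_1$ is the maximum of $2\operatorname{Re}c_1(w)-\mathcal E(w)$ over $H^{1/2}(\Gamma)$, and it is attained only at $z_1+iz_2$. Since $z_0$ is real, $|c_k(z_0)|=|c_{-k}(z_0)|$. Therefore

$$\mathcal E(e^{i\theta}z_0)=\mathcal E(z_0)+\sum_k(|k+1|-|k|)\,|c_k(z_0)|^2=m_0+m_0^2 .$$

The trial function $w=e^{i\theta}z_0/(1+m_0)$ now gives

$$m_1\ge\frac{m_0}{1+m_0}.$$

For $u=c$ we have $m_0=1/c$ and $m_1=1/(1+c)$, so equality holds. If another control gives the same values, then its trial function is the maximizer $z_1+iz_2$. Comparing the boundary conditions for $z_1+iz_2$ and for $z_0$, we obtain

$$\sum_k(|k+1|-|k|)\,c_k(z_0)\,e^{ik\theta}=m_0 .$$

Thus $z_0$ is the constant $m_0$, and its boundary condition gives $u=1/m_0=c$. ∎
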